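\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Prob}{\mathrm{Prob}}

\title{Freezing Transitions and Hidden Zeros: $1/f$-Noise, Characteristic Polynomials, and Nested Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $2\pi$-periodic Gaussian $1/f$-noise is the limit of $-2\log|p_N|$, where $p_N$ is the characteristic polynomial of a random unitary matrix. We ask whether it can absorb one more zero: can a logarithmic singularity of strength $q>0$ be added, at a random position that may depend on the noise, without changing its law? We prove that this is possible if and only if $q\le1$, that is, up to and including the freezing point. For $1<q<2$ a part of the law, but not all of it, can be preserved, and for $q\ge2$ none of it can. As $q\uparrow2$ the largest such part is $\exp(-\pi/(2\sqrt{2-q}))$, up to powers of $2-q$. We then prove a counterpart for the circular $\beta$-ensembles, with $\beta$ fixed and $N\to\infty$. Under an optimal coupling, the probability that the spectrum of size $N$ is contained in that of size $N+1$ tends to $1$ for $\beta\le2$, stays away from $0$ and $1$ for $2<\beta<8$, and tends to $0$ for $\beta\ge8$.
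\end{abstract}

\section{Introduction}

Characteristic polynomials of large random matrices are now routinely studied as disordered energy landscapes. If $p_N$ is the characteristic polynomial of an $N\times N$ matrix from the Circular Unitary Ensemble (CUE), then $-2\log|p_N(e^{it})|$ converges in law \cite{DS,HKO} to the $1/f$-noise
\begin{equation}\label{noise}
V(t)=\sum_{n\ge1}\frac1{\sqrt n}\left[v_ne^{int}+\overline{v}_ne^{-int}\right],
\end{equation}
where the $v_n$ are independent standard complex Gaussians. This is a random generalized function on $\TT=\mathbb R/2\pi\mathbb Z$, with covariance
\begin{equation}\label{G}
\E\{V(t)V(\theta)\}=G_\theta(t):=-2\log|e^{it}-e^{i\theta}|=2\sum_{n\ge1}\frac{\cos n(t-\theta)}n .
\end{equation}
Building on \cite{FB}, Fyodorov and Keating \cite{FK} argued that the large values of $p_N$ are governed by the freezing of the partition function $\int e^{-qV}$ at inverse temperature $q=1$. (We write $q$ for their $\beta$, keeping the latter for Dyson's index.) Much of their picture has since been established; see, for example, \cite{Webb,NSW,CMN,Remy,PZ,LN,AN,LNPZ}.

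As is noted in \cite{FK}, the landscape at finite $N$ looks very different from its limit. It is a sum of $N$ logarithmic singularities $G_\theta$, one for each eigenvalue, and the limit retains no record of their number. This suggests a question that we have not found in the literature. {\em Is there a random point $\Theta$ for which $V+G_\Theta$ is again exactly $1/f$-noise? More generally, how strong a singularity $qG_\Theta$ can be hidden in the landscape?}

A point chosen independently of $V$ will never do, since it raises $\E|v_1|^2$ from $1$ to $1+q^2$. If $\Theta$ is independent and uniform, the law of $V+qG_\Theta$ has a density for $q<1$, namely the normalized partition function, and it is singular for $q\ge1$. This is the description of Gaussian multiplicative chaos by randomized shifts \cite{Kah,Sha}. Thus a zero inserted blindly is detected with certainty. We shall see that a zero inserted after inspecting the landscape need not be detectable at all.

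The closest earlier work concerns adversarial shifts of finite-dimensional Gaussian vectors, and is due to Mendelson, Paouris and Vershynin \cite{MPV} and to Smirnov \cite{Smi}. It is shown in \cite{MPV} that a shift is detectable once its size exceeds twice a scaled Gaussian width. Applied to truncations of (\ref{noise}), this already shows that nothing can be hidden when $q>2$. The converse in \cite{MPV} requires a highly symmetric set of shifts, and then yields a single threshold. The curve $\{G_\theta\}$ is not of that kind, and it turns out to have two thresholds.

For matrices, the question is whether an eigenvalue can be deleted so as to leave a perfect sample of the ensemble of one size less. For the CUE it can, by Lyons' domination theorem for determinantal measures \cite{Lyo}; see also \cite{Gol}. That theorem is our starting point. For the limiting $\mathrm{Sine}_\beta$ processes on the line, by contrast, number rigidity \cite{Gho,CN} shows that every deletion can be detected, whatever the value of $\beta$. For the circular ensembles we find transitions at $\beta=2$ and at $\beta=8$.

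The paper is organized as follows. The results are stated in Section 2. Section 3 treats the Gaussian landscape. Section 4 transfers the conclusions to characteristic polynomials, using the chaos limit of Lambert and Najnudel \cite{LN} together with a companion limit, proved here, for a measure carried by the eigenvalues themselves. A moment estimate is derived in Appendix A.

\section{Summary of results}

\subsection{The overlap and its three phases}

We identify a series (\ref{noise}) with its coefficients $(v_n)\in\Omega=\mathbb C^{\mathbb N}$, give $\Omega$ the product topology, and write $\PP$ for the law of $1/f$-noise. The coefficients of $G_\theta$ are $n^{-1/2}e^{-in\theta}$. For $q>0$ define the {\em overlap}
\begin{equation}\label{rho}
\varrho(q)=\max\Prob\{V'=V+qG_\theta\ \mbox{for some}\ \theta\in\TT\},
\end{equation}
where the maximum is over all couplings of two $1/f$-noises $V$ and $V'$. It is attained, because the couplings form a compact set and the event is closed. Equivalently, $1-\varrho(q)$ is the least total variation distance between $\PP$ and the law of $V+qG_\Theta$, where $\Theta$ may depend on $V$ and on additional randomness.

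\begin{theorem}\label{phases}
The function $\varrho$ is non-increasing, and
\begin{enumerate}
\item[(i)] $\varrho(q)=1$ for $0<q\le1$;
\item[(ii)] $0<\varrho(q)<1$ for $1<q<2$;
\item[(iii)] $\varrho(q)=0$ for $q\ge2$.
\end{enumerate}
\end{theorem}

So $V+qG_\Theta$ can be exactly Gaussian, with covariance (\ref{G}), precisely when $q$ does not exceed the freezing point. A simple zero of the characteristic polynomial is the borderline case. Beyond it the singularity is betrayed by the roughness $\int V^2$ of the signal, the Gumbel-distributed functional of \cite{ADGR} and \cite[Section 3.4]{FK}.

\subsection{An essential singularity at twice the freezing point}

\begin{theorem}\label{essential}
There are absolute constants $c,C>0$ such that, for $1\le q<2$,
\begin{equation}\label{KT}
c\,(2-q)^2\ \le\ \varrho(q)\exp\left(\frac{\pi}{2\sqrt{2-q}}\right)\ \le\ C\,(2-q)^{-9}.
\end{equation}
\end{theorem}

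Singularities of this form are familiar from the Kosterlitz--Thouless transition, and from the survival probability of a branching random walk killed at a nearly critical barrier \cite{Kes,DSi,GHS,BBS}. From the latter subject we borrow the confinement of paths to a strip, and the associated martingale. Here one wall of the strip is imposed by $V$ and the other by $V'$.

\subsection{Nested spectra of circular ensembles}

The circular $\beta$-ensemble of size $N$ is the random set $X=\{\theta_1,\dots,\theta_N\}\subset\TT$ with density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$. The values $\beta=1,2,4$ give the COE, CUE and CSE. Let $\varrho_N(\beta)$ be the largest value of $\Prob\{X\subset Y\}$ over all couplings of the ensembles $X$ and $Y$ of sizes $N$ and $N+1$.

\begin{theorem}\label{matrices}
Fix $\beta>0$ and put $q=\sqrt{\beta/2}$. Then, with $\varrho(q+)$ denoting the limit from the right,
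\begin{equation}\label{sandwich}
\varrho(q+)\le\liminf_{N\to\infty}\varrho_N(\beta)\le\limsup_{N\to\infty}\varrho_N(\beta)\le\varrho(q).
\end{equation}
Moreover $\varrho_N(\beta)\to1$ if and only if $\beta\le2$, and $\varrho_N(\beta)\to0$ if and only if $\beta\ge8$. For $2<\beta<8$ the lower and upper limits both lie in $(0,1)$, and as $\beta\uparrow8$ both have logarithm
\[
-\frac{\pi\sqrt2}{\sqrt{8-\beta}}+O\left(\log\frac1{8-\beta}\right).
\]
\end{theorem}

The CSE thus belongs to the intermediate phase. We do not prove that $\varrho$ is continuous. Consequently (\ref{sandwich}) identifies $\lim\varrho_N(\beta)$ as $\varrho(\sqrt{\beta/2})$ except, possibly, for countably many $\beta\in(2,8)$.

\section{Hidden Singularities in a Disordered Landscape}

Two elementary principles will be used repeatedly.

\medskip\noindent{\bf (P1)} Call a measure on pairs a {\em partial coupling} of two laws if its marginals are dominated by them. It extends to a coupling on adding the normalized product of the two remainders. If the marginals of a finite measure $m$ have densities $A^-$ and $A^+$ with respect to the two laws, then $m/\max(A^-,A^+)$ and $m/\max(1,A^-,A^+)$ are partial couplings.

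\medskip\noindent{\bf (P2)} Suppose that $V_N$ and $V_N'$ both converge in law to $\PP$. Suppose also that, with probability at least $p-o(1)$, the difference $V_N'-V_N$ lies within distance $o(1)$ of the compact curve $\{qG_\theta\}$, in a fixed metric for $\Omega$. Then $\varrho(q)\ge p$, as one sees by taking a subsequential limit of the joint laws.

\medskip
From now on $b=q/2$.

\subsection{$1/f$-noise with an extra zero I: exact invariance up to the freezing point}\label{exact}

Let $E$ be a finite set and $H\subset\mathbb C^E$ a subspace of dimension $N$, spanned by the orthonormal columns of a matrix. The determinantal measure $P^H$ gives to each $N$-subset of $E$ the squared modulus of the corresponding minor. Lyons' theorem \cite[Theorem 6.2]{Lyo}, combined with Strassen's \cite{Str}, states that if $H\subset H'$ then samples of $P^H$ and $P^{H'}$ can be coupled so that the first is contained in the second.

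Take for $E$ the $M$th roots of unity, and for $H$ and $H'$ the polynomials of degree less than $N$ and $N+1$. The minors are Vandermonde determinants, so letting $M\to\infty$ gives $\varrho_N(2)=1$. In such a coupling the landscapes $\sum_{\theta\in Y}G_\theta$ and $\sum_{\theta\in X}G_\theta$ differ by exactly one term, and both converge in law to $\PP$ \cite{DS}. By (P2), $\varrho(1)=1$.

Next let $0<q<q_1$, let $(V_1,V_1')$ be an optimal coupling for $q_1$, and let $W$ be an independent $1/f$-noise. Put
\begin{equation}\label{dilute}
V=\frac q{q_1}V_1+\sigma W,\qquad V'=\frac q{q_1}V_1'+\sigma W,\qquad \sigma=\sqrt{1-q^2/q_1^2}.
\end{equation}
Both have law $\PP$, and $V'-V=qG_\Theta$ whenever $V_1'-V_1=q_1G_\Theta$. Hence $\varrho$ is non-increasing, and Theorem \ref{phases}(i) follows.

\subsection{$1/f$-noise with an extra zero II: roughness as a detector}

We now show that $\varrho(q)<1$ for $q>1$. For a positive integer $K$ let
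\[
f(V)=\exp\Big(-K\sum_{n\le K}\frac{|v_n|^2}n\Big),\qquad g(V)=\max_\theta f(V-qG_\theta).
\]
We have $0\le f\le1$, and $f(V)\le g(V')$ on the event in (\ref{rho}). Therefore
\begin{equation}\label{dual}
1-\varrho(q)\ge\E f-\E g,\qquad \E f=\prod_{n\le K}\frac n{n+K}\ge4^{-K}.
\end{equation}
Expanding the squares gives
\[
\frac{f(V-qG_\theta)}{f(V)}=\exp\Big(\xi(\theta)-Kq^2\sum_{n\le K}\frac1{n^2}\Big),\qquad
\xi(\theta)=2Kq\,\mathrm{Re}\sum_{n\le K}\frac{v_ne^{in\theta}}{n^{3/2}}.
\]
Let $\E_f$ refer to the probability measure proportional to $f\,\PP$. Under it the $v_n$ with $n\le K$ are independent complex Gaussians of variance $n/(n+K)$. Thus
\[
\log\E_f\frac{f(V-qG_\theta)}{f(V)}
=q^2\sum_{n\le K}\Big(\frac{K^2}{n^2(n+K)}-\frac K{n^2}\Big)
=-q^2\sum_{n\le K}\Big(\frac1n-\frac1{n+K}\Big)\le-q^2\log\frac K2 .
\]
The Gaussian process $\xi$ is stationary, so its derivative $\xi'(\theta)$ is independent of $\xi(\theta)$. The variance of $\xi'(\theta)$ is $2K^2q^2\sum_{n\le K}(n+K)^{-1}\le2K^2q^2$. Since $\max e^\xi\le\frac1{2\pi}\int e^\xi+\int|\xi'|e^\xi$, we obtain
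\[
\frac{\E g}{\E f}\le(1+9qK)\left(\frac2K\right)^{q^2}.
\]
When $q>1$ this tends to zero as $K\to\infty$, and (\ref{dual}) gives $\varrho(q)<1$.

\subsection{$1/f$-noise with an extra zero III: two barriers and the essential singularity}

Here we prove Theorem \ref{essential}. Together with monotonicity it supplies the remaining assertions of Theorem \ref{phases}. Put
\[
\delta=2-q,\qquad L_1=\frac\pi{2\sqrt\delta},\qquad\mbox{so that}\quad b=1-\frac\delta2,\quad 1-b^2=\delta-\frac{\delta^2}4 .
\]
Brownian motions will have variance $2t$ at time $t$.

\medskip\noindent{\em The upper bound.} We may assume that $\delta$ is small. Let $T=\lceil\delta^{-3}\rceil$ and $L=L_1-1-\log T$. For $U\in\Omega$ and integers $0\le j\le T$, write $U_j$ for the truncation of $U$ to the modes $n\le e^j$, and put $t_j=\sum_{n\le e^j}1/n\in[j,j+1]$. Set $\ell_j=L$ for $j<T$ and $\ell_T=0$. Let $\mathcal A$ be the set of those $U$ for which there exist $\theta$ and $j\le T$ with
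\begin{equation}\label{barrier}
|U_i(\theta)-2bt_i|\le L\quad\mbox{for all } i<j,\qquad U_j(\theta)-2bt_j\ge\ell_j .
\end{equation}

Suppose that $V'=V+qG_\theta$. The $j$th truncation of $G_\theta$ takes the value $2t_j$ at $\theta$, so
\[
w_j:=V'_j(\theta)-2bt_j=V_j(\theta)+2bt_j .
\]
Stop at the first $j$ with $|w_j|>L$, or at $T$ if there is none. If $w_j\ge0$ there, then $V'\in\mathcal A$; otherwise $-V\in\mathcal A$. Hence $\varrho(q)\le2\PP(\mathcal A)$.

To estimate $\PP(\mathcal A)$ we discretize $\theta$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $K$ is at most twice its largest modulus on $8K$ equally spaced points. The derivative $\partial_\theta U_j(\theta)$ has variance at most $2e^{2j}$. So, outside an event of probability $e^{-T}$, we have $\sup_\theta|\partial_\theta U_j|\le Te^j$ for every $j\le T$. In that case (\ref{barrier}) implies the same inequalities, each relaxed by $1$, at a point of a fixed grid of $O(Te^j)$ points.

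At a fixed point, $(U_i(\theta))_i$ has the law of a Brownian motion $B$ observed at the times $t_i$. By the Cameron--Martin formula the relaxed inequalities have probability at most
\[
e^{-b(\ell_j-1)-b^2t_j}\,\Prob\{|B_{t_i}|\le L+1\ \mbox{for all}\ i<j\}.
\]
The bridges between successive observation times are independent of the observed values and have duration at most $2$. With probability at least $\frac12$, none of them exceeds $\log T$ in modulus. For $j\ge1$ the last probability is therefore at most
\[
2\,\Prob\{|B_t|\le L_1\ \mbox{for all}\ t\le t_{j-1}\}\le Ce^{-\pi^2j/(4L_1^2)}=Ce^{-\delta j},
\]
and the final bound is trivial for $j=0$. Since $1-b^2-\delta=-\delta^2/4$, summing over the grids gives
\[
\PP(\mathcal A)\le e^{-T}+CT^2e^{-bL}+CTe^{-\delta^2T/4}\le C\delta^{-9}e^{-L_1}.
\]

\medskip\noindent{\em The lower bound.} Let $0<\delta\le1$. Fix a smooth even function $k$, supported in $[-1,1]$, with $\hat k(u)=\int k(x)e^{-iux}dx\ge0$, $\hat k(0)=0$ and $k(0)=2$. For $s\ge0$ the function $k(e^s\theta)$, $|\theta|\le\pi$, has the non-negative Fourier coefficients $\frac1{2\pi}e^{-s}\hat k(ne^{-s})$. Let $B_t(\theta)$ be the centred Gaussian field with
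\[
\E\{B_t(\theta)B_{t'}(\theta')\}=\int_0^{t\wedge t'}k(e^s|\theta-\theta'|)\,ds,
\]
where $|\cdot|$ is the distance on $\TT$. Each $B_\cdot(\theta)$ is a Brownian motion, and the increments at $\theta$ and $\theta'$ are independent after the time $\tau=\log^+(1/|\theta-\theta'|)$.

Let $S$ be an independent smooth centred stationary Gaussian field whose covariance has Fourier coefficients $\frac1{2\pi|n|}\int_{|n|}^\infty\hat k$ for $n\ne0$, and $0$ for $n=0$. For any $T>0$, the covariance $G^T_\theta$ of $V^T=S+B_T$ then has Fourier coefficients
\[
\frac1{2\pi|n|}\int_{|n|e^{-T}}^\infty\hat k\ \longrightarrow\ \frac1{|n|}\qquad(n\neq0,\ T\to\infty).
\]
Thus $V^T$ converges in law to $\PP$, and $G^T_\theta\to G_\theta$ in $\Omega$ uniformly in $\theta$.

Put $\lambda=b\delta$ and, in this part of the proof, $L=\pi/(2\sqrt\lambda)$. Then $bL\le L_1$ and $b^2+\lambda=1-\delta^2/4$. Define
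\[
D_t(\theta)=e^{bB_t(\theta)-(b^2-\lambda)t}\cos\big(\sqrt\lambda\,(B_t(\theta)-2bt)\big)\,
\mathbf 1\Big\{\max_{s\le t}|B_s(\theta)-2bs|<L\Big\}.
\]
This is the real part of the exponential martingale with parameter $b+i\sqrt\lambda$, stopped on reaching zero. It is therefore a martingale of mean one, and $0\le D_t\le e^{bL+(b^2+\lambda)t}$. Write $\omega=(S,(B_t)_{t\le T})$ and
\[
Z_\theta(\omega)=\frac{e^{bS(\theta)}}{\E e^{bS(\theta)}}D_T(\theta),\qquad Z=\int Z_\theta\,\frac{d\theta}{2\pi}.
\]
By independence after time $\tau$,
\[
\E\{D_T(\theta)D_T(\theta')\}=\E\{D_{\tau\wedge T}(\theta)D_{\tau\wedge T}(\theta')\}\le e^{L_1+(1-\delta^2/4)\tau}.
\]
Integrating over $\theta$ and $\theta'$ gives $\E Z^2\le C\delta^{-2}e^{L_1}$, uniformly in $T$.

Let $h_\theta$ be the Cameron--Martin shift of $\omega$ given by its covariance with $V^T(\theta)$. It adds $G^T_\theta$ to $V^T$ and $2t$ to $B_t(\theta)$. Choose $\theta$ uniformly, and then choose $\omega^+$ with density $Z_\theta$. Given $\theta$, the Cameron--Martin formula shows that $\omega^+-bh_\theta$ has density
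\[
e^{\lambda T}\cos\big(\sqrt\lambda\,B_T(\theta)\big)\,\mathbf 1\Big\{\max_{t\le T}|B_t(\theta)|<L\Big\},
\]
which is even in $\omega$. It follows that $\omega^-=\omega^+-qh_\theta$ has the same law as $-\omega^+$. The marginal densities of the pair $(\omega^-,\omega^+)$ are thus $Z(-\omega)$ and $Z(\omega)$. By (P1) and Jensen's inequality we obtain a partial coupling of mass
\[
\E\,\frac1{\max\{Z(-\omega^-),Z(\omega^+)\}}\ge\frac1{\E\{Z(-\omega^-)+Z(\omega^+)\}}=\frac1{2\,\E Z^2},
\]
on which the two fields $V^T$ differ by $qG^T_\theta$. Letting $T\to\infty$ and applying (P2) gives $\varrho(q)\ge c\delta^2e^{-L_1}$. This proves Theorems \ref{phases} and \ref{essential}.

\subsection{$1/f$-noise with an extra zero IV: couplings carried by multiplicative chaos}

An optimal Gaussian coupling might be too irregular to imitate with matrices. We show next that, at the price of lowering the strength slightly, it can be replaced by one of a standard form.

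Let $b<1$, and let $M^\pm_V$ be the chaos measures obtained as limits of $e^{\pm bV}d\theta/(2\pi\,\E e^{\pm bV})$ under Poisson smoothing of $V$. We need two standard facts \cite{Kah,RV,Sha}. The first is the Girsanov formula: for measurable $F\ge0$,
\begin{align}
\E\int F(V,\theta)\,M_V^\pm(d\theta)&=\int\E F(V\pm bG_\theta,\theta)\,\frac{d\theta}{2\pi},\label{gir1}\\
\E\iint F(V,\theta,\theta')\,M_V^\pm(d\theta)M_V^\pm(d\theta')&=\iint e^{b^2G_\theta(\theta')}\,\E F(V\pm bG_\theta\pm bG_{\theta'},\theta,\theta')\,\frac{d\theta\,d\theta'}{4\pi^2}.\label{gir2}
\end{align}
The second combines Kahane's convexity inequality with the finiteness of chaos moments of order $1<p<b^{-2}$. If a continuous centred Gaussian process $\xi$ on $[0,1]$ satisfies $\E\xi(u)\xi(u')\le-2b^2\log|u-u'|+C_1$, then for such $p$
\begin{equation}\label{kahane}
\E\Big(\int_0^1e^{\xi(u)-\frac12\E\xi(u)^2}du\Big)^p\le C(b,p,C_1).
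\end{equation}

Let $\QQ$ be the law of $(W-bG_\theta,\theta)$, where $W$ has law $\PP$ and $\theta$ is independent and uniform. By (\ref{gir1}), under the measure $F\QQ$ on pairs $(V,\theta)$, the fields $V$ and $V'=V+qG_\theta$ have the densities
\[
A^-F(V)=\int F(V,\theta)M_V^-(d\theta),\qquad A^+F(V')=\int F(V'-qG_\theta,\theta)M^+_{V'}(d\theta)
\]
with respect to $\PP$.

\begin{lemma}\label{regular}
Let $0<q<2$, $q_1>q$ and $\varepsilon>0$. There is a bounded continuous $F\ge0$ on $\Omega\times\TT$ with
\[
\E A^-F\ge\varrho(q_1)-\varepsilon,\qquad \E(A^\pm F-1)_+\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Take $V$ and $V'$ as in (\ref{dilute}). Let $\mathcal E$ be the event, of probability $\varrho(q_1)$, that $V_1'-V_1=q_1G_\Theta$ for some $\Theta$, and put $\Theta=0$ off $\mathcal E$. The laws of $V$ and $V'$ restricted to $\mathcal E$ have densities $u^-,u^+\le1$. It suffices to show that $(u^-,u^+)$ lies in the closure, in $L^1(\PP)\times L^1(\PP)$, of the convex cone of pairs $(A^-F,A^+F)$.

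If it does not, the Hahn--Banach theorem gives bounded Borel functions $f$ and $g$ such that
\begin{equation}\label{separate}
f(U)+g(U+qG_\theta)\ge0\ \mbox{ for $\QQ$-almost every $(U,\theta)$},\qquad \E\{\mathbf 1_{\mathcal E}(f(V)+g(V'))\}<0 .
\end{equation}
Let $\Pi_K$ be the projection onto the first $K$ modes, and put $\Pi_K^\perp=1-\Pi_K$. Take a further noise $\widetilde W$ and a uniform variable $u\in[0,1]$, independent of each other and of everything else. Set
\[
\Theta_K=\Theta+\frac uK,\qquad U_K=\Pi_KV+\Pi_K^\perp(\widetilde W-bG_{\Theta_K}),\qquad U_K'=U_K+qG_{\Theta_K}.
\]
The pair $(\Pi_KV,\Theta_K)$ has a Lebesgue density, and given this pair the remaining modes of $U_K$ have the same conditional law as under $\QQ$. So the law of $(U_K,\Theta_K)$ is absolutely continuous with respect to $\QQ$, and $f(U_K)+g(U'_K)\ge0$ almost surely. Also, on $\mathcal E$ we have $U_K\to V$ and $U_K'\to V'$ in $\Omega$ as $K\to\infty$.

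We claim that for a fixed $p\in(1,b^{-2})$, all $K$ and all Borel sets $A$,
\begin{equation}\label{uac}
\Prob\{\mathcal E,\ U_K\in A\}+\Prob\{\mathcal E,\ U'_K\in A\}\le C\,\PP(A)^{1-1/p}.
\end{equation}
Indeed, on $\mathcal E$,
\[
U_K'=\big(\Pi_KV'+\Pi^\perp_K\widetilde W\big)+h_u,\qquad h_u=q\,\Pi_K(G_{\Theta+u/K}-G_\Theta)+b\,\Pi_K^\perp G_{\Theta+u/K}.
\]
The field in brackets has law $\PP$. Conditionally on $(V_1,V_1')$ it is Gaussian, with independent modes of variance $\sigma^2$ for $n\le K$ and $1$ for $n>K$. Restrict attention to the first $K'>K$ modes. Adding $h_u$ then multiplies the conditional law by $\int_0^1e^{\xi(u)-\frac12\E\xi(u)^2}du$, where $\xi$ is a centred Gaussian process with
\[
\E\xi(u)\xi(u')\le\frac{2q^2}{\sigma^2}\sum_{n\le K}\frac n{K^2}+2b^2\sum_{K<n\le K'}\frac{\cos(n(u-u')/K)}n\le-2b^2\log|u-u'|+C_1 .
\]
Here $C_1$ is independent of $K$ and $K'$, because the terms with $n>K/|u-u'|$ contribute $O(1)$ by partial summation. H\"older's inequality and (\ref{kahane}) now bound the second term of (\ref{uac}) for cylinder sets, and hence for all Borel sets. The first term is treated in the same way, with $h_u=-b\,\Pi_K^\perp G_{\Theta+u/K}$.

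Approximating $f$ and $g$ in $\PP$-probability by continuous functions, and using (\ref{uac}), we find that $f(U_K)\to f(V)$ and $g(U_K')\to g(V')$ in probability on $\mathcal E$. Thus $f(V)+g(V')\ge0$ almost surely on $\mathcal E$, contradicting (\ref{separate}).
\end{proof}

\section{Nested spectra and characteristic polynomials of circular ensembles}

Fix $\beta>0$ and $q=\sqrt{\beta/2}$. Constants may now depend on $\beta$. For a finite set $X\subset\TT$ put
\[
p_X(z)=\prod_{\theta\in X}(1-ze^{-i\theta}),\qquad V_X=-2q\log|p_X|=q\sum_{\theta\in X}G_\theta .
\]
For the ensemble of size $N$, the field $V_X$ converges in law to $\PP$; see \cite{Joh,JM} or \cite[Proposition 2]{LN}. Since $V_{X\cup\{\theta\}}=V_X+qG_\theta$, the last inequality in (\ref{sandwich}) follows from (P2). It remains to prove the first, and for this we may assume that $\beta<8$.

\subsection{Splitting the repulsion in half}

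Write $\E_N$ for expectation in the ensemble of size $N$, and put
\[
a=\frac\beta2,\qquad d=b^2=\frac{a^2}{2\beta}=\frac\beta8<1,\qquad m_N(s)=\E_N|p_X(1)|^s .
\]
For fixed $s\ge-\frac12$ we have $m_N(s)\asymp N^{s^2/(2\beta)}$ and $m_N(s)/m_{N-1}(s)\to1$; see Appendix A. Directly from the joint density, for $\Psi\ge0$,
\begin{equation}\label{campbell}
\E_{N+1}\sum_{\theta\in Y}\Psi(Y\setminus\theta,\theta)=\frac{N+1}{m_N(\beta)}\,\E_N\int\Psi(X,\theta)\,|p_X(e^{i\theta})|^\beta\frac{d\theta}{2\pi}.
\end{equation}
We share the factor $|p_X|^\beta$ equally between the two sides. For $|X|=N$ and $|Y|=N+1$ define
\[
\mu_X(d\theta)=\frac{|p_X(e^{i\theta})|^a}{m_N(a)}\frac{d\theta}{2\pi},\qquad
\nu_Y=c_N\sum_{\theta\in Y}\frac{\delta_\theta}{|p_{Y\setminus\theta}(e^{i\theta})|^a},\qquad
c_N=\frac{m_N(\beta)}{(N+1)m_N(a)}.
\]
Note that $|p_{Y\setminus\theta}(e^{i\theta})|=|p_Y'(e^{i\theta})|$. Applying (\ref{campbell}) once, and then twice, gives
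\begin{align}
\E_{N+1}\int\Psi(Y\setminus\theta,\theta)\,\nu_Y(d\theta)&=\E_N\int\Psi(X,\theta)\,\mu_X(d\theta),\label{one}\\
\E_{N+1}\iint_{\theta\ne\theta'}\Psi(Y\setminus\{\theta,\theta'\},\theta,\theta')\,d\nu_Yd\nu_Y&=\gamma_N\,\E_{N-1}\iint\Psi(X,\theta,\theta')\,d\mu_Xd\mu_X .\label{two}
\end{align}
In (\ref{two}) the interaction between $\theta$ and $\theta'$ has cancelled, because $2a=\beta$, and
\[
\gamma_N=\frac N{N+1}\,\frac{m_N(\beta)}{m_{N-1}(\beta)}\,\frac{m_{N-1}(a)^2}{m_N(a)^2}\longrightarrow1 .
\]

Lambert and Najnudel \cite[Theorem 1 and Proposition 2]{LN} proved that, for $s>-1$ and $|s|<\sqrt{2\beta}$, the measure $|p_X(e^{i\theta})|^sd\theta/(2\pi m_N(s))$ converges, jointly with $\log p_X$, to the chaos of the limiting Gaussian field. The exponent $s=a$ is admissible exactly when $\beta<8$, and $|p_X|^a=e^{-bV_X}$. Thus, in law and with the weak topology on measures,
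\begin{equation}\label{LN}
(V_X,\mu_X)\longrightarrow(V,M_V^-).
\end{equation}
The masses $\mu_X(\TT)$ and their limit all have mean one, so they are uniformly integrable. We need the following companion to (\ref{LN}).

\begin{proposition}\label{zeros}
For $0<\beta<8$, the pair $(V_Y,\nu_Y)$ converges in law to $(V,M_V^+)$, and the masses $\nu_Y(\TT)$ are uniformly integrable.
\end{proposition}

\subsection{A mesoscopic arc around the added eigenvalue}

Let $\E_*$ refer to the ensemble $X$ of size $N$ weighted by $|p_X(1)|^a/m_N(a)$, and put $Y=X\cup\{0\}$. By (\ref{one}) and rotation invariance, this describes $Y$ as seen from an atom sampled with weight $\nu_Y$.

\begin{lemma}\label{arc}
For $0<\beta<8$ there are $s,c,C>0$ such that $\E_*\,\nu_Y([-r,r])^s\le Cr^c$ for all dyadic $r\in[\frac1N,\frac12]$ and all $N\ge4$.
\end{lemma}

\begin{proof}
Let $r_0$ be the smallest such $r$. Put $I_r=\{r/2<|\theta|\le r\}$ for $r>r_0$, and $I_{r_0}=\{0<|\theta|\le r_0\}$. We measure the height of the landscape on the scale $r$ by $H=|p_X(1-r)|^a$. By (\ref{campbell}),
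\[
\E_*\{\nu_Y(I_r)H\}=\frac{Nc_N}{m_N(a)m_{N-1}(\beta)}\int_{I_r}|1-(1-r)e^{-i\theta}|^a\,\E_{N-1}\big|p_X(1)p_X(e^{i\theta})p_X(1-r)\big|^a\frac{d\theta}{2\pi}.
\]
The prefactor is $O(N^{-2d})$, and the first factor of the integrand is $O(r^{4d})$. The expectation is $O(N^{2d}r^{-7d})$ by (\ref{A1}). Hence
\[
\E_*\{\nu_Y(I_r)H\}\le Cr^{1-3d}.
\]
Choose $t\in(0,1)$ so small that $at\le\frac12$ and $d(1+t)<1$. By (\ref{A2}), $\E_*H^{-t}\le Cr^{d(2t-t^2)}$. With $s=t/(1+t)$, H\"older's inequality gives
\[
\E_*\,\nu_Y(I_r)^s\le\big(\E_*\{\nu_Y(I_r)H\}\big)^s\big(\E_*H^{-t}\big)^{1-s}\le Cr^c,\qquad c=s(1-d-dt)>0 .
\]
For the atom at the origin, $c_N\asymp N^{3d-1}$ gives
\[
\E_*\,\nu_Y(\{0\})^s=c_N^s\,\frac{m_N(a(1-s))}{m_N(a)}\le CN^{-s(1-d-ds)}\le CN^{-c}.
\]
The lemma follows on summing over dyadic scales, since $x\mapsto x^s$ is subadditive.
\end{proof}

\subsection{Multiplicative chaos on the zeros}

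We now prove Proposition \ref{zeros}. Let $\Psi\ge0$ be bounded and continuous on $\Omega$, and let $\varphi:\TT\to[0,1]$ be continuous. By (\ref{one}), (\ref{LN}) and (\ref{gir1}), and because $q-b=b$,
\begin{equation}\label{first}
\E_{N+1}\{\Psi(V_Y)\nu_Y(\varphi)\}\longrightarrow\E\int\Psi(V+qG_\theta)\varphi(\theta)M_V^-(d\theta)=\E\{\Psi(V)M_V^+(\varphi)\}.
\end{equation}

For the second moment we truncate. Given $\varepsilon>0$, let $\tilde\nu_Y$ consist of those atoms $\theta$ of $\nu_Y$ for which
\[
\mu_{Y\setminus\theta}(\TT)\le R\qquad\mbox{and}\qquad\nu_Y([\theta-r,\theta+r])\le\varepsilon .
\]
By (\ref{one}) and Lemma \ref{arc}, the expected mass discarded is at most
\[
\E_N\{\mu_X(\TT);\ \mu_X(\TT)>R\}+C\varepsilon^{-s}r^c .
\]
We fix $R$ and a dyadic $r$ so that this is at most $\varepsilon$ for all large $N$.

Let $\chi:\TT\to[0,1]$ be continuous, equal to $0$ on $[-r/2,r/2]$ and to $1$ outside $[-r,r]$. With $J(\theta,\theta')=\varphi(\theta)\varphi(\theta')\chi(\theta-\theta')$ we have
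\begin{equation}\label{split}
\tilde\nu_Y(\varphi)^2\le\varepsilon\,\nu_Y(\TT)+\iint J\,d\tilde\nu_Yd\tilde\nu_Y .
\end{equation}
Suppose that $\theta$ and $\theta'$ are retained atoms at distance at least $r/2$, and put $X=Y\setminus\{\theta,\theta'\}$. Then
\[
|p_X(z)|=\frac{|p_{Y\setminus\theta}(z)|}{|z-e^{i\theta'}|}=\frac{|p_{Y\setminus\theta'}(z)|}{|z-e^{i\theta}|},
\]
and at least one of the two denominators is bounded below in terms of $r$. So $\mu_X(\TT)\le R'$, with $R'$ independent of $N$.

In applying (\ref{two}) to the last term of (\ref{split}), we may therefore insert a continuous, compactly supported function of $\mu_X(\TT)$, with values in $[0,1]$ and equal to $1$ on $[0,R']$. The right-hand side of (\ref{two}) is then $\gamma_N$ times the mean of a bounded continuous function of $(V_X,\mu_X)$. Passing to the limit by (\ref{LN}), removing the cutoff, and using (\ref{gir2}) with each sign, we obtain
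\begin{align*}
\limsup_{N\to\infty}\E_{N+1}\Big\{\Psi(V_Y)\iint J\,d\tilde\nu_Yd\tilde\nu_Y\Big\}
&\le\E\iint\Psi(V+qG_\theta+qG_{\theta'})\,J\,dM_V^-dM_V^-\\
&=\E\Big\{\Psi(V)\iint J\,dM_V^+dM_V^+\Big\}<\infty .
\end{align*}
Together with (\ref{first}) and (\ref{split}), this gives
\begin{equation}\label{second}
\limsup_{N\to\infty}\E_{N+1}\{\Psi(V_Y)\tilde\nu_Y(\varphi)^2\}\le\E\Big\{\Psi(V)\Big(\varepsilon M_V^+(\TT)+\iint J\,dM_V^+dM_V^+\Big)\Big\}.
\end{equation}
In particular $\tilde\nu_Y(\TT)$ is bounded in $L^2$ for large $N$. Since $\varepsilon$ is arbitrary, $\nu_Y(\TT)$ is uniformly integrable.

Finally, take any subsequence along which $V_Y$, $\nu_Y$ and the truncations for $\varepsilon=2^{-l}$, $l\ge1$, converge jointly in law, to $V$, $\nu$ and $\tilde\nu_l$ say. By tightness, every subsequence contains one of this kind. Since $\Psi$ is arbitrary, (\ref{first}), (\ref{second}) and Fatou's lemma give
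\[
\E\{\nu(\varphi)\mid V\}=M_V^+(\varphi),\qquad \E\{\tilde\nu_l(\varphi)^2\mid V\}\le2^{-l}M_V^+(\TT)+M_V^+(\varphi)^2 .
\]
Moreover $\tilde\nu_l\le\nu$ and $\E(\nu-\tilde\nu_l)(\TT)\le2^{-l}$, so $\tilde\nu_l(\varphi)\to\nu(\varphi)$ almost surely. By the conditional form of Fatou's lemma, $\nu(\varphi)$ has conditional variance zero given $V$. Hence $\nu=M_V^+$, which proves the proposition.

\subsection{Coupling the spectra}

Fix $q_1>q$ and $\varepsilon>0$, and take $F$ from Lemma \ref{regular}. Define a measure $m$ on nested pairs $X\subset Y=X\cup\{\theta\}$ by drawing $X$ from the ensemble of size $N$ and giving $\theta$ the weight $F(V_X,\theta)\mu_X(d\theta)$. By (\ref{one}), its marginal densities with respect to the two ensembles are
\[
A_N^-=\int F(V_X,\theta)\,\mu_X(d\theta),\qquad A_N^+=\int F(V_Y-qG_\theta,\theta)\,\nu_Y(d\theta).
\]
By (\ref{LN}) and Proposition \ref{zeros}, these are uniformly integrable and converge in law to $A^-F$ and $A^+F$. Apply (P1) to $m/\max(1,A_N^-,A_N^+)$. Since $1-1/\max(1,x,y)\le(1-1/x)_++(1-1/y)_+$, we find
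\[
\varrho_N(\beta)\ge\E_NA_N^--\E_N(A_N^--1)_+-\E_{N+1}(A_N^+-1)_+ .
\]
Therefore $\liminf\varrho_N(\beta)\ge\varrho(q_1)-3\varepsilon$. Letting $\varepsilon\to0$ and $q_1\downarrow q$ completes the proof of (\ref{sandwich}).

The other assertions of Theorem \ref{matrices} follow from Theorems \ref{phases} and \ref{essential}, the identity $\varrho_N(2)=1$ of Section \ref{exact}, and the expansion $2-q=(8-\beta)/8+O((8-\beta)^2)$.

\section*{Appendix A: Joint moments at nearby points}

We prove the estimates used in Lemma \ref{arc}. For $N\ge3$, $\frac1{2N}\le r\le\frac12$, and fixed $t\in(0,1)$ with $at\le\frac12$,
\begin{align}
\E_N\big|p_X(1)p_X(e^{i\theta})p_X(1-r)\big|^a&\le C(Nr)^{2d}r^{-9d}\qquad\mbox{if }|\theta|\ge r/2\mbox{ or }r\le2/N,\label{A1}\\
\E_N\big\{|p_X(1)|^a|p_X(1-r)|^{-at}\big\}&\le C(Nr)^dr^{-d(1-t)^2}.\label{A2}
\end{align}
Uniform bounds of this type, for positive exponents at points of the circle, were obtained by Assiotis and Najnudel \cite{AN}; see also \cite{CMNN}. We need an interior point and a negative exponent. As in \cite{CMN,LN,AN}, we work with orthogonal polynomials on the unit circle.

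Let $\alpha_0,\alpha_1,\dots$ be independent and rotation invariant, with $\Prob\{|\alpha_j|^2\ge x\}=(1-x)^{\beta(j+1)/2}$. Let $\eta$ be independent of them and uniform on the unit circle. Starting from $\Phi_0^*=1$ and $u_0(z)=z$, define
\[
\Phi^*_{j+1}=\Phi^*_j\,(1-\alpha_ju_j),\qquad u_{j+1}(z)=z\,\frac{u_j(z)-\bar\alpha_j}{1-\alpha_ju_j(z)}.
\]
Then $\Phi_j^*$ is a polynomial of degree at most $j$ with no zeros in the closed disc. Also $|u_j|\le1$ in the disc, with equality on the circle. By the theorem of Killip and Nenciu \cite{KN} (see \cite[Section 1.2]{LN}), $p_X$ has the law of $\Phi^*_{N-1}(1-\eta u_{N-1})$.

Take at most three points $z_i$ in the closed disc, and fixed exponents $s_i\ge-\frac12$ of which at most one is negative. Put
\[
W_j=\prod_i|\Phi_j^*(z_i)|^{s_i},\qquad \psi_j=\frac{W_{j+1}}{W_j}=\prod_i|1-\alpha_ju_j(z_i)|^{s_i},
\]
and write $\langle\cdot\rangle$ for the average over $\alpha_j$. The angular average of $\psi_j$ is bounded uniformly in $|\alpha_j|\le1$, and the event $|\alpha_j|>\frac12$ has probability exponentially small in $j$. Since $\E|\alpha_j|^2=2/(\beta j)+O(j^{-2})$ and $\E|\alpha_j|^4=O(j^{-2})$, Taylor expansion and rotation invariance give, for $j\ge1$,
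\begin{align}
\langle\psi_j\rangle&=1+\frac1{2\beta j}\Big|\sum_is_iu_j(z_i)\Big|^2+O(j^{-2}),\label{T1}\\
\big\langle\psi_j\,u_{j+1}(z_i)\overline{u_{j+1}(z_l)}\big\rangle&=z_i\bar z_l\,u_j(z_i)\overline{u_j(z_l)}+O(j^{-1}).\label{T2}
\end{align}
For a single point on the circle, $\langle\psi_j\rangle$ is deterministic and does not depend on the point. So (\ref{T1}) yields
\begin{equation}\label{onepoint}
\E|\Phi_n^*(e^{i\theta})|^s\asymp n^{s^2/(2\beta)},
\end{equation}
as well as the properties of $m_N(s)$ quoted in Section 4.

In general, let $\sum'$ run over all ordered pairs $(i,l)$ except those with $i=l$ and $|z_i|=1$. Suppose that $|1-z_i\bar z_l|\ge r/4$ for all these pairs. Put $\Sigma=\sum_{|z_i|=1}s_i^2$ and
\[
R_j={\sum}'s_is_l\,u_j(z_i)\overline{u_j(z_l)},\qquad Q_j={\sum}'s_is_l\,\frac{u_j(z_i)\overline{u_j(z_l)}}{1-z_i\bar z_l}.
\]
Both are real, and $Q_j=O(1/r)$. The square in (\ref{T1}) equals $\Sigma+R_j$, while (\ref{T2}) gives $\langle\psi_jQ_{j+1}\rangle=Q_j-R_j+O(1/(jr))$. We can therefore cancel $R_j$ by considering
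\[
\Lambda_j=W_j\Big(1+\frac{Q_j}{2\beta j}\Big).
\]
Fix a large constant $C_0\ge2$. For $j\ge C_0/r$ we have $\Lambda_j\asymp W_j$, and
\[
\langle\Lambda_{j+1}\rangle=\Lambda_j\Big(1+\frac\Sigma{2\beta j}+O\Big(\frac1{j^2r}\Big)\Big).
\]
Iterate from $n=\min(\lceil C_0/r\rceil,N-1)\asymp1/r$ up to $N-1$, and then average over $\eta$. This gives
\begin{equation}\label{decouple}
\E_N\prod_i|p_X(z_i)|^{s_i}\le C(Nr)^{\Sigma/(2\beta)}\,\E W_n .
\end{equation}
When $r\le2/N$ we have $n=N-1$, so no iteration is needed and the separation hypothesis can be dropped.

For (\ref{A1}) we have $\Sigma/(2\beta)=2d$. By subharmonicity, the upper bound in (\ref{onepoint}) holds also at interior points when $s>0$. H\"older's inequality then gives $\E W_n\le Cn^{(3a)^2/(2\beta)}\le Cr^{-9d}$.

For (\ref{A2}) we have $\Sigma/(2\beta)=d$. Apply the inequality $|1-xw|\ge\sqrt x\,|1-w|$, valid for $0\le x\le1$ and $|w|\le1$, to each linear factor of $\Phi_n^*$. It gives
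\[
|\Phi_n^*(1-r)|\ge(1-r)^{n/2}|\Phi_n^*(1)|\ge c\,|\Phi^*_n(1)|.
\]
Hence $\E W_n\le C\,\E|\Phi_n^*(1)|^{a(1-t)}\le Cr^{-d(1-t)^2}$. Both estimates now follow from (\ref{decouple}).

\end{document}
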